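\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\lbd}{\bm{\lambda}}
\newcommand{\wh}{\widehat{\w}}
\newcommand{\lh}{\widehat{\lbd}}
\newcommand{\lt}{\widetilde{\lbd}}
\newcommand{\Fh}{\widehat{F}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{property}{Property}

\title{Sparse Recovery by Randomized Convex-concave Optimization:\\ A Short Proof by Averaging}
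\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Zhang, Yang, Jin, and Zhou on recovering the sparse solution of a convex-concave problem from a randomly projected, $\ell_1$-regularized version of it. The original proof passes through a convex hull of sparse vectors, a covering number estimate, and a discretization bound. We replace all three by one second-moment computation, based on Maurey's empirical method, and we handle the optimization part by comparing function values. The regularization parameters, error bounds, and success probability are unchanged. The lower bound on the projection dimension printed in the original statement omits the cost of the union bounds in its proof. We use the bound which that proof requires, show by a Gaussian counterexample that the printed one is insufficient, and prove that a logarithmic bound is enough.
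\end{abstract}

\section{Introduction}
Sparse linear predictors are commonly trained by regularized empirical risk minimization. From examples $(\x_i,y_i)\in\R^d\times\R$, $i\in[n]$, one computes
\[
\min_{\w\in\Omega}\ \frac1n\sum_{i=1}^n\ell(y_i\x_i^\top\w)+\gamma\psi(\w)
\]
for a convex loss $\ell$ and a regularizer $\psi$. Expressing $\ell$ through its conjugate gives an instance of
\begin{equation}\label{eq:orig}
\max_{\lbd\in\Delta}\min_{\w\in\Omega}\ F(\w,\lbd):=g(\w)-h(\lbd)-\w^\top A\lbd,
\end{equation}
where $A\in\R^{d\times n}$ holds the data. For large $d$ and $n$, \citet{ZYJZ} proposed to replace $A$ by $ARR^\top$, with $R$ a thin random matrix, and to penalize the $\ell_1$-norms of both variables. Their main theorem states that the primal solution survives this change when the primal and dual solutions of (\ref{eq:orig}) are sparse.

The difficulty in that theorem is to bound $\|A(RR^\top-I)\z\|_\infty$ for an error vector $\z$ that depends on $R$. The original proof does so in three steps. It places a multiple of $\z$ in the convex hull of sparse vectors, covers the sparse vectors by a net, and controls the error of passing to the net. The goal of this paper is to remove these steps, and our starting point is the following observation:
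\begin{quote}
A probability vector is exactly the mean of the histogram of $k$ samples drawn from it. There are few such histograms, their $\ell_2$-norm is small on average, and a bound on a seminorm survives averaging.
\end{quote}
A histogram need not be close to the vector it was drawn from. We use only its mean and second moment, so no approximation error arises. The complete proof is in Section~\ref{sec:analysis} and imports no lemma from the literature.

One point of the original statement needs correction. Its condition on the number of columns of $R$ is weaker than the one its proof uses, and the statement is false under the printed condition. Section~\ref{sec:guarantee} explains this. The two appendices concern only this issue and are not part of the proof of the main theorem.

\section{Related Work}
Recovering the solution of a learning problem after random projection was studied by \citet{DRP} for low-rank data. An added $\ell_1$ penalty was used to compensate for the projection by \citet{DSRR} for sparse dual solutions, and by \citet{SLSR} for sparse least squares. The closest work is that of \citet{ZYJZ}, which contains the only earlier proof of Theorem~\ref{thm:main} that we know. We keep two of its ideas: the auxiliary dual vector $\lt$, and the splitting of the primal perturbation into three terms. Our Lemma~\ref{lem:stable} is the usual cone argument for the Lasso \citep{BRT}, and it replaces their two subgradient arguments. The passage from norms to inner products is standard \citep{AV}.

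Representing a vector as the mean of sampled basis vectors is Maurey's empirical method \citep{Pisier}, which is most often used to estimate covering numbers. \citet[Lemma 5.1]{Oliveira} and \citet[Lemma 2.7]{LM} instead average an inequality over the sample, in order to extend a lower bound on a quadratic form from all sparse vectors to all vectors. Our Lemma~\ref{lem:avg} is an upper-bound variant of their argument. What matters here is that its hypothesis involves only the finitely many values the sample can take, so a union bound verifies it directly. This makes the three external results in the original proof unnecessary, namely Lemmas 3.1 and 3.3 of \citet{PV} and Lemma 9.2 of \citet{Kol}.

\section{Algorithm}
The algorithm of \citet{ZYJZ} draws a random matrix $R\in\R^{n\times m}$ and solves
\begin{equation}\label{eq:sketch}
\max_{\lbd\in\Delta}\min_{\w\in\Omega}\ \Fh(\w,\lbd):=g(\w)-h(\lbd)-\w^\top ARR^\top\lbd+\gamma_w\|\w\|_1-\gamma_\lambda\|\lbd\|_1 .
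\end{equation}
Once $AR$ is stored, the bilinear term costs $O(dm+nm)$ operations. We write $(\w_*,\lbd_*)$ and $(\wh,\lh)$ for the optimal solutions, that is, the saddle points, of (\ref{eq:orig}) and (\ref{eq:sketch}).

\section{Main Results}
We list the assumptions, state the theorem, and then examine the condition on $m$.

\subsection{Assumptions}
\paragraph{Assumptions about (\ref{eq:orig})}
The domains $\Omega\subseteq\R^d$ and $\Delta\subseteq\R^n$ are convex. As usual, the domains and the functions $g,h$ are closed, which we need only so that optimizers exist. In addition:
\begin{itemize}
\item In the $\ell_2$-norm, $g$ is $\alpha$-strongly convex and $h$ is $\beta$-strongly convex. Neither has to be differentiable.
\item Every row of $A$ satisfies $\|A_{i*}\|_2\le1$. Of the two normalizations listed by \citet{ZYJZ}, this is the one used for their main theorem.
\end{itemize}

\paragraph{Assumptions about $R$}
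We assume only the Johnson--Lindenstrauss property.
\begin{property}\label{prop:jl}
There is a constant $c>0$ such that, for each fixed $\x\in\R^n$ and $0<\eps\le1/2$,
\[
\Pr\left\{\left|\|R^\top\x\|_2^2-\|\x\|_2^2\right|>\eps\|\x\|_2^2\right\}\le2\exp(-m\eps^2/c).
\]
\end{property}
For example, it holds with $c=8$ for independent $\mathcal N(0,1/m)$ entries \citep{AV}.

\subsection{Theoretical Guarantees}\label{sec:guarantee}
Let $s_w=\|\w_*\|_0$ and $s_\lambda=\|\lbd_*\|_0$. For $\delta\in(0,1)$, define
\[
\eps_1=\sqrt{\frac cm\log\frac{4n}\delta},\qquad
\eps_2=\sqrt{\frac cm\log\frac{4d}\delta},\qquad
\eps_3=\sqrt{\frac cm\left(\log\frac{4d}\delta+16s_\lambda\log\frac{9n}{8s_\lambda}\right)},
\]
with $\eps_3=\eps_2$ if $s_\lambda=0$.

\begin{thm}[{\citealp[Theorem 1]{ZYJZ}}]\label{thm:main}
Set
\begin{equation}\label{eq:gammas}
\gamma_\lambda\ge2\eps_1\|A^\top\w_*\|_2,\qquad
\gamma_w\ge2\eps_2\|\lbd_*\|_2+\frac{6\gamma_\lambda\sqrt{s_\lambda}}\beta(1+7\eps_3).
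\end{equation}
With probability at least $1-3\delta$,
\[
\|\wh-\w_*\|_2\le\frac{3\gamma_w\sqrt{s_w}}\alpha,\qquad
\|\wh-\w_*\|_1\le4\sqrt{s_w}\,\|\wh-\w_*\|_2\le\frac{12\gamma_ws_w}\alpha,
\]
provided
\begin{equation}\label{eq:m}
\eps_1,\eps_2,\eps_3\le1/2 .
\end{equation}
\end{thm}

The parameters, the probability, and the three bounds are those of the original statement. In place of (\ref{eq:m}), that statement has
\begin{equation}\label{eq:printed}
m\ge4c\log(4/\delta),
\end{equation}
which is the condition for preserving \emph{one} inner product with failure probability $\delta$ \citep[Lemma 6]{ZYJZ}. The union bounds in their Lemmas 2, 5, and 7 apply this fact with $\delta$ divided by $n$, by $d$, and by $d(9n/(8s_\lambda))^{16s_\lambda}$. Making the same substitutions in (\ref{eq:printed}) gives exactly (\ref{eq:m}). Thus Theorem~\ref{thm:main} is the full statement that the original argument establishes.

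We use (\ref{eq:m}) only to stay within the range of Property~\ref{prop:jl}. If that property is granted for every $\eps>0$, our proof needs no condition on $m$ and gives the printed statement as it stands.

\subsection{More Results on the Projection Dimension}
Condition (\ref{eq:m}) grows with $s_\lambda$. Applying the same averaging argument to blocks of coordinates removes this dependence, at the price of changing (\ref{eq:printed}) only by a factor of $2$ and by $nd$ inside the logarithm.

\begin{thm}\label{thm:log}
Theorem~\ref{thm:main} remains true if (\ref{eq:m}) is replaced by $m\ge8c\log(4nd/\delta)$.
\end{thm}

A logarithm of the dimension cannot be avoided, even for Gaussian projections.

\begin{thm}\label{thm:counter}
Fix $\delta\in(0,1/3)$, let $m=o(\log n)$, and let $R$ have independent $\mathcal N(0,1/m)$ entries. There are instances of (\ref{eq:orig}) satisfying our assumptions, with $d=n$, $A=I$, and $s_w=s_\lambda=1$, for which equality in (\ref{eq:gammas}) gives
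\[
\Pr\left\{\|\wh-\w_*\|_2\le3\gamma_w\sqrt{s_w}/\alpha\right\}\to0\qquad\text{as }n\to\infty .
\]
\end{thm}
In particular, taking $m=\lceil4c\log(4/\delta)\rceil$ shows that (\ref{eq:printed}) is not sufficient.

\section{Analysis}\label{sec:analysis}
This section contains the whole proof of Theorem~\ref{thm:main}. Theorems~\ref{thm:log} and~\ref{thm:counter} are proved in the appendix.

\paragraph{Notations}
Let $D=RR^\top-I$. Let $\Q_k$ be the set of all sums of $k$ standard basis vectors $\e_j$ of $\R^n$, with repetitions allowed.

\subsection{Proof of Theorem~\ref{thm:main}}
The first lemma says that an $\ell_1$ penalty protects a sparse minimizer against a linear perturbation.

\begin{lem}\label{lem:stable}
Let $\x_*$ minimize a $\mu$-strongly convex function $f$ over a convex set, let $s=\|\x_*\|_0$, and let $\|\bb\|_\infty\le\gamma/2$. If a point $\x$ of the set satisfies
\[
f(\x)+\bb^\top\x+\gamma\|\x\|_1\le f(\x_*)+\bb^\top\x_*+\gamma\|\x_*\|_1,
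\]
then $\|\x-\x_*\|_2\le3\gamma\sqrt s/\mu$ and $\|\x-\x_*\|_1\le4\sqrt s\,\|\x-\x_*\|_2$.
\end{lem}

The second extends a bound from the finite set $\Q_k$ to the whole space.

\begin{lem}\label{lem:avg}
Let $k\ge1$. If a matrix $B$ satisfies $\|B\q\|_\infty\le\eps\|\q\|_2$ for all $\q\in\Q_k$, then
\[
\|B\z\|_\infty\le\eps\left(\sqrt2\,\|\z\|_2+\|\z\|_1/\sqrt k\right)\qquad\text{for all }\z\in\R^n .
\]
\end{lem}

The third is a union bound over fixed vectors.

\begin{lem}\label{lem:union}
Under (\ref{eq:m}), each of the following events has probability at least $1-\delta$:
\begin{align}
\|DA^\top\w_*\|_\infty&\le\eps_1\|A^\top\w_*\|_2,\label{eq:E1}\\
\|AD\lbd_*\|_\infty&\le\eps_2\|\lbd_*\|_2,\label{eq:E2}\\
\|AD\q\|_\infty&\le\eps_3\|\q\|_2\quad\text{for all }\q\in\Q_{s_\lambda}.\label{eq:E3}
\end{align}
\end{lem}

Assume that all three events occur. Let $\lt$ maximize $\Fh(\w_*,\cdot)$ over $\Delta$, and put $\z=\lt-\lbd_*$. The inequality $\Fh(\w_*,\lt)\ge\Fh(\w_*,\lbd_*)$ is the hypothesis of Lemma~\ref{lem:stable} for $f=-F(\w_*,\cdot)$, $\gamma=\gamma_\lambda$, and $\bb=DA^\top\w_*$. Since $\|\bb\|_\infty\le\gamma_\lambda/2$ by (\ref{eq:E1}) and (\ref{eq:gammas}), we get
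\begin{equation}\label{eq:z}
\|\z\|_2\le r:=\frac{3\gamma_\lambda\sqrt{s_\lambda}}\beta,\qquad\|\z\|_1\le4\sqrt{s_\lambda}\,r .
\end{equation}
Lemma~\ref{lem:avg} and (\ref{eq:E3}) then give
\begin{equation}\label{eq:ADz}
\|AD\z\|_\infty\le(\sqrt2+4)\eps_3r\le7\eps_3r .
\end{equation}
(If $s_\lambda=0$, then $\z=0$ and this is trivial.)

Next, the saddle point property of $(\wh,\lh)$ and the definition of $\lt$ yield
\[
\Fh(\wh,\lt)\le\Fh(\wh,\lh)\le\Fh(\w_*,\lh)\le\Fh(\w_*,\lt).
\]
The inequality between the two ends is the hypothesis of Lemma~\ref{lem:stable} for $f=F(\cdot,\lbd_*)$, $\gamma=\gamma_w$, and
\[
\bb=A\lbd_*-ARR^\top\lt=-(AD\lbd_*+A\z+AD\z).
\]
The rows of $A$ have norm at most $1$, so $\|A\z\|_\infty\le r$. Together with (\ref{eq:E2}), (\ref{eq:ADz}), and (\ref{eq:gammas}), this gives
\[
\|\bb\|_\infty\le\eps_2\|\lbd_*\|_2+r+7\eps_3r\le\gamma_w/2 .
\]
The conclusion of Lemma~\ref{lem:stable} is now the conclusion of the theorem. \qed

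\subsection{Proof of Lemma~\ref{lem:stable}}
Let $\z=\x-\x_*$, and let $\z_T$ and $\z_{\bar T}$ be its parts on and off the support of $\x_*$. The triangle inequality gives $\|\x_*\|_1-\|\x\|_1\le\|\z_T\|_1-\|\z_{\bar T}\|_1$. By strong convexity at the minimizer and the hypothesis,
\begin{equation}\label{eq:basic}
\frac\mu2\|\z\|_2^2\le f(\x)-f(\x_*)\le\frac\gamma2\|\z\|_1+\gamma\left(\|\z_T\|_1-\|\z_{\bar T}\|_1\right)=\frac\gamma2\left(3\|\z_T\|_1-\|\z_{\bar T}\|_1\right).
\end{equation}
The first claim follows from $\|\z_T\|_1\le\sqrt s\,\|\z\|_2$. If $\z\ne0$, the right side of (\ref{eq:basic}) is positive, so $\|\z\|_1\le4\|\z_T\|_1\le4\sqrt s\,\|\z\|_2$. \qed

\subsection{Proof of Lemma~\ref{lem:avg}}
Let $\p$ be a probability vector, and let $\q\in\Q_k$ be the sum of $k$ independent basis vectors, each equal to $\e_j$ with probability $p_j$. Then $\E\q=k\p$ and $\E\|\q\|_2^2=k(k-1)\|\p\|_2^2+k$. By Jensen's inequality,
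\[
k\|B\p\|_\infty\le\E\|B\q\|_\infty\le\eps\,\E\|\q\|_2\le\eps\left(k\|\p\|_2+\sqrt k\right).
\]
After rescaling, $\|B\z\|_\infty\le\eps(\|\z\|_2+\|\z\|_1/\sqrt k)$ for every nonnegative $\z$. For general $\z$, add the bounds for its positive and negative parts. \qed

\subsection{Proof of Lemma~\ref{lem:union}}
For unit vectors $\bu$ and $\bv$, we have $4\bu^\top D\bv=(\bu+\bv)^\top D(\bu+\bv)-(\bu-\bv)^\top D(\bu-\bv)$ and $\|\bu+\bv\|_2^2+\|\bu-\bv\|_2^2=4$. Applying Property~\ref{prop:jl} to $\bu\pm\bv$ and rescaling, we obtain, for any fixed $\bu,\bv$ and $0<\eps\le1/2$,
\begin{equation}\label{eq:inner}
\Pr\left\{|\bu^\top D\bv|>\eps\|\bu\|_2\|\bv\|_2\right\}\le4\exp(-m\eps^2/c).
\end{equation}
The events (\ref{eq:E1}), (\ref{eq:E2}), and (\ref{eq:E3}) involve $n$, $d$, and $d|\Q_{s_\lambda}|$ such pairs, in which $\bu$ is a basis vector or a row of $A$. Since $2e<(9/8)^{16}$, for $1\le s\le n$ we have
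\[
|\Q_s|=\binom{n+s-1}{s}\le\left(\frac{2en}s\right)^s\le\left(\frac{9n}{8s}\right)^{16s}.
\]
By the definitions of $\eps_1,\eps_2,\eps_3$, each of the three union bounds is at most $\delta$. \qed

\section{Conclusion and Future Work}
In this paper, the recovery theorem of \citet{ZYJZ} is derived from a comparison of function values, an averaging inequality, and a union bound over an explicit finite set. We also corrected the condition on the projection dimension. When $d=n$ and $\delta$ is fixed, Theorems~\ref{thm:log} and~\ref{thm:counter} show that its right order is $\log n$. We have not determined the best condition when $d$ and $n$ are of very different sizes.

\begin{thebibliography}{99}
\bibitem[Arriaga and Vempala(2006)]{AV}
R.~I. Arriaga and S.~Vempala. An algorithmic theory of learning: Robust concepts and random projection. \emph{Machine Learning}, 63(2):161--182, 2006.

\bibitem[Bickel et~al.(2009)]{BRT}
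P.~J. Bickel, Y.~Ritov, and A.~B. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. \emph{Annals of Statistics}, 37(4):1705--1732, 2009.

\bibitem[Gluskin(1989)]{Gluskin}
E.~D. Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. \emph{Mathematics of the USSR-Sbornik}, 64(1):85--96, 1989.

\bibitem[Koltchinskii(2011)]{Kol}
V.~Koltchinskii. \emph{Oracle Inequalities in Empirical Risk Minimization and Sparse Recovery Problems}. Springer, 2011.

\bibitem[Lecu\'e and Mendelson(2017)]{LM}
G.~Lecu\'e and S.~Mendelson. Sparse recovery under weak moment assumptions. \emph{Journal of the European Mathematical Society}, 19:881--904, 2017. arXiv:1401.2188.

\bibitem[Oliveira(2013)]{Oliveira}
R.~I. Oliveira. The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903, 2013.

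\bibitem[Pisier(1981)]{Pisier}
G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. In \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, expos\'e 5. \'Ecole Polytechnique, 1981.

\bibitem[Plan and Vershynin(2013)]{PV}
Y.~Plan and R.~Vershynin. One-bit compressed sensing by linear programming. \emph{Communications on Pure and Applied Mathematics}, 66(8):1275--1297, 2013.

\bibitem[Yang et~al.(2015a)]{DSRR}
T.~Yang, L.~Zhang, R.~Jin, and S.~Zhu. Theory of dual-sparse regularized randomized reduction. In \emph{International Conference on Machine Learning}, 2015. arXiv:1504.03991.

\bibitem[Yang et~al.(2015b)]{SLSR}
T.~Yang, L.~Zhang, Q.~Lin, and R.~Jin. Fast sparse least-squares regression with non-asymptotic guarantees. arXiv:1507.05185, 2015.

\bibitem[Zhang et~al.(2013)]{DRP}
L.~Zhang, M.~Mahdavi, R.~Jin, T.~Yang, and S.~Zhu. Recovering the optimal solution by dual random projection. In \emph{Conference on Learning Theory}, 2013. arXiv:1211.3046.

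\bibitem[Zhang et~al.(2016)]{ZYJZ}
L.~Zhang, T.~Yang, R.~Jin, and Z.-H. Zhou. Sparse learning for large-scale and high-dimensional data: A randomized convex-concave optimization approach. In \emph{Algorithmic Learning Theory}, pages 83--97, 2016. Statements and numbering refer to arXiv:1511.03766.
\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{thm:log}}
Put $M=m/(8c)\ge\log(4nd/\delta)$. Then $\eps_1^2,\eps_2^2\le1/8$, so (\ref{eq:E1}) and (\ref{eq:E2}) each still hold with probability at least $1-\delta$. By Theorem~\ref{thm:main}, we may assume $\eps_3>1/2$, and hence $s:=s_\lambda\ge1$. It suffices to replace (\ref{eq:E3}) by another event of probability at least $1-\delta$ which, together with (\ref{eq:E1}), implies $\|AD\z\|_\infty\le7\eps_3r$.

Let $\tau=16\log(9n/(8s))\ge\log(2en/s)$ and $k=\max\{1,\lfloor M/\tau\rfloor\}$. Split $[n]$ into $J\le\lceil s/k\rceil$ nonempty blocks of size at most $\lceil nk/s\rceil$. Since $k\ge M/(2\tau)$, $\eps_3^2\ge s\tau/(8M)$, and $4\eps_3^2>1$, we have
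\begin{equation}\label{eq:blocks}
s/k\le16\eps_3^2,\qquad J\le s/k+1\le20\eps_3^2 .
\end{equation}
Let $\Q'$ consist of the vectors in $\Q_k$ that are supported in a single block. If $k=1$, then $|\Q'|=n$. Otherwise $k\tau\le M$, and
\[
|\Q'|\le J\binom{\lceil nk/s\rceil+k-1}{k}\le n\left(\frac{2en}s\right)^k\le ne^M .
\]
By (\ref{eq:inner}) with $\eps=1/2$, the bound $\|AD\q\|_\infty\le\frac12\|\q\|_2$ holds for all $\q\in\Q'$, except with probability at most $4dne^Me^{-2M}\le\delta$. On this event, we apply Lemma~\ref{lem:avg} within each block and sum. The Cauchy--Schwarz inequality and (\ref{eq:blocks}) give
\[
\|AD\z\|_\infty\le\frac12\left(\sqrt{2J}\,\|\z\|_2+\frac{\|\z\|_1}{\sqrt k}\right)\le\eps_3\left(\sqrt{10}\,\|\z\|_2+\frac{2\|\z\|_1}{\sqrt s}\right).
\]
For $\z=\lt-\lbd_*$, we have $\|\z\|_2\le r$ by (\ref{eq:z}). Moreover, (\ref{eq:basic}) implies
\[
\gamma_\lambda\|\z\|_1\le4\gamma_\lambda\sqrt s\,\|\z\|_2-\beta\|\z\|_2^2\le4\gamma_\lambda^2s/\beta,
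\]
so $\|\z\|_1\le\frac43\sqrt s\,r$. (If $\gamma_\lambda=0$, then $\z=0$.) Therefore $\|AD\z\|_\infty\le(\sqrt{10}+\frac83)\eps_3r\le7\eps_3r$. \qed

\section{Proof of Theorem~\ref{thm:counter}}
\paragraph{The instance}
Let $t=\sqrt{(\log n)/m}$, so that $t\to\infty$ and $t\le\sqrt{\log n}$. Let $\Omega=\Delta$ be the probability simplex in $\R^n$, on which the $\ell_1$ penalties are constant. Take $A=I$, $\alpha=n$, $\beta=\sqrt t$, and
\[
g(\w)=\frac\alpha2\|\w-\e_1\|_2^2+w_1,\qquad h(\lbd)=\frac\beta2\|\lbd-\e_1\|_2^2-\lambda_1 .
\]
Then $F(\e_1,\lbd)\le1\le F(\w,\e_1)$ for all $\w$ and $\lbd$, so $\w_*=\lbd_*=\e_1$. Each $\eps_i$ is $O(t)$, and equality in (\ref{eq:gammas}) gives $\gamma_\lambda=O(t)$ and $\gamma_w=O(t^{3/2})$.

\paragraph{Three properties of $R$}
Let $\br_j=R^\top\e_j$ and $\rho=t/2-2$. We claim that, with probability tending to $1$,
\begin{equation}\label{eq:gauss}
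\|R\|_F\le n^{2/3},\qquad\|\br_1\|_2\ge t^{-1/4},\qquad\max_j\br_j^\top\y\ge\rho\|\y\|_2\ \text{ for all }\y\in\R^m .
\end{equation}
The first follows from $\E\|R\|_F^2=n$. The second follows from the Chernoff bound $\Pr\{\chi_m^2\le am\}\le(ea)^{m/2}$ for $0<a<1$.

The third is a known type of estimate for Gaussian polytopes \citep{Gluskin}, and we include a proof. A maximal $1$-separated subset $\Theta$ of the unit sphere in $\R^m$ has at most $3^m$ points by volume comparison, and every unit vector $\y$ satisfies $\bth^\top\y\ge1/2$ for some $\bth\in\Theta$. Shifting the Gaussian density, and using symmetry and $\E\|\br_j\|_2^2=1$, we get
\[
\Pr\{\|\br_j-t\bth\|_2\le2\}=e^{-mt^2/2}\,\E\left[\mathbf 1_{\{\|\br_j\|_2\le2\}}\cosh(mt\,\bth^\top\br_j)\right]\ge\frac3{4\sqrt n}.
\]
Hence, except with probability at most $3^m\exp(-3\sqrt n/4)\to0$, every point $t\bth$ with $\bth\in\Theta$ is within distance $2$ of some $\br_j$. This implies the third property.

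\paragraph{Failure of the bound}
Suppose that (\ref{eq:gauss}) holds and that $\|\wh-\e_1\|_2\le3\gamma_w/\alpha$. Put $\x=R^\top\wh$ and $\y=R^\top\lh$. The simplex has diameter $\sqrt2$, so the first-order conditions for $\wh$ and $\lh$, in the direction of any vertex $\e_j$, give
\begin{align*}
(\br_j-\x)^\top\y&\le\nabla g(\wh)^\top(\e_j-\wh)\le\sqrt2\,(3\gamma_w+1),\\
(\y-\br_j)^\top\x&\le\nabla h(\lh)^\top(\e_j-\lh)\le\sqrt2\,(\sqrt2\beta+1).
\end{align*}
Maximizing each left side over $j$, and applying (\ref{eq:gauss}) to $\y$ and to $-\x$, we obtain
\[
\rho\|\y\|_2-\x^\top\y\le O(t^{3/2}),\qquad\rho\|\x\|_2+\x^\top\y\le O(t^{1/2}).
\]
Adding these shows that $\|\y\|_2=O(t^{1/2})$, so $\|\y\|_2\le\rho/2$ for large $n$. The second inequality then gives $\|\x\|_2=O(t^{-1/2})$. On the other hand,
\[
\|\x\|_2\ge\|\br_1\|_2-\|R\|_F\|\wh-\e_1\|_2\ge t^{-1/4}-O(t^{3/2}n^{-1/3}).
\]
The implied constants are deterministic, so these two estimates contradict each other for all large $n$. Thus, for such $n$, the error bound fails whenever (\ref{eq:gauss}) holds. \qed

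\end{document}
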